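\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{On Classical Inference in Interacting Stochastic Differential Equations
with Arbitrarily Correlated Gaussian Random Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Delattre et al.\ (2013) and Maitra and Bhattacharya (2016) developed the asymptotic theory of the
maximum likelihood estimator ($MLE$) for $n$ independent stochastic differential equations
($SDE$'s), each with a Gaussian random effect multiplying its drift.

In this article we remove independence. The equations may interact. The mean and the covariance
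matrix of the Gaussian random effects have bounded entries and are affine in a parameter from a
compact convex set, but are otherwise arbitrary. We assume smooth, non-degenerate coefficients and
bounded initial values and horizons, but no mixing, stationarity or convergence of the design.
Let $\lambda$ be the least eigenvalue of the Fisher information of the ordinary linear mixed model
in which the random effects are observed with standard normal noise. We prove that consistent
estimation is possible if and only if $\lambda\to\infty$, and that the $MLE$ then has the optimal rate
in every direction. At interior points, the studentized $MLE$ and the likelihood ratio statistic obey a
Berry--Esseen bound $C_\epsilon N^{\epsilon}\lambda^{-1/2}$ for every $\epsilon>0$, uniformly over
covariance structures, where $N\leq Cn$ is an effective dimension. When the only unknown is a variance
factor, the studentized $MLE$ is therefore asymptotically normal whenever any consistent estimator exists.
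\end{abstract}

\section{Introduction}
\label{sec:intro}

Delattre et al.\ (2013) and Maitra and Bhattacharya (2016) investigate independent $SDE$'s whose
drifts are multiplied by normal random effects. We study the larger system
\begin{equation}
dX_i(t)=\{a_i(X(t))+\phi_i b_i(X(t))\}dt+\sigma_i(X(t))dW_i(t),\quad X_i(0)=x^i,\quad i=1,\ldots,n.
\label{eq:sde}
\end{equation}
Here $X=(X_1,\ldots,X_n)$ is observed continuously. The $i$-th equation runs until a known time $T_i$,
after which $X_i$ stays constant. The $W_i$ are independent standard Brownian motions, independent
of $\phi=(\phi_1,\ldots,\phi_n)$. The functions $a_i,b_i,\sigma_i:\mathbb R^n\to\mathbb R$ are known.
We fix positive constants $\kappa,K_0,K_1,\ldots$ and a compact convex set $\Omega\subset\mathbb R^d$
with non-empty interior, and assume the following.
\begin{itemize}
\item[(H1)] $|x^i|\leq K_0$ and $\kappa\leq T_i\leq K_0$. Each $f\in\{a_i,b_i,\sigma_i\}$ is $C^\infty$,
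$|f(0)|\leq K_0$, and
\[
\sum_{j_1,\ldots,j_k}\sup_x|\partial_{j_1}\cdots\partial_{j_k}f(x)|\leq K_k\quad\mbox{for all }k\geq1.
\]
\item[(H2)] $\sigma_i\geq\kappa$ and $|b_i|+|\partial_ib_i|\geq\kappa$ everywhere.
\item[(H3)] $\phi\sim N(m(\theta),\Sigma(\theta))$ with unknown $\theta\in\Omega$, where $m$ and $\Sigma$ are
known affine maps. For all $\theta$ within distance $\kappa$ of $\Omega$, the matrix $\Sigma(\theta)$ is
nonnegative definite, $|m_i(\theta)|\leq K_0$ and $\Sigma_{ii}(\theta)\leq K_0$.
\end{itemize}
For instance, (H1) and (H2) allow $b_i=x_i$ or $b_i=1$, with $\sigma_i=1$ or $\sigma_i=(1+x_i^2)^{1/2}$.
They also allow $b_i=\sum_jw_{ij}x_j-x_i$ and $a_i=\sum_jw_{ij}\sin(x_j-x_i)$ on any network with
$w_{ii}=0$ and $\sum_j|w_{ij}|\leq1$. Condition (H3) covers regression on bounded covariates together
with variance components $\sum_k\omega_k^2\Sigma_k$, where the $\omega_k^2$ are bounded away from zero.
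The $\Sigma_k$ may be nested, crossed, genetic or spatial correlation matrices, and may be singular.

Let $c_i(t)=(b_i/\sigma_i)(X(t))$ for $t\leq T_i$, and $c_i(t)=0$ afterwards. The sufficient statistics are
\begin{equation}
U_i=\int_0^{T_i}\frac{b_i}{\sigma_i^2}(X)\{dX_i-a_i(X)dt\},\qquad V_i=\int_0^{T_i}c_i^2\,dt.
\label{eq:UV}
\end{equation}
With $V=\mathrm{diag}(V_i)$ and $\xi_i=\int c_i\,dW_i$, we have $U=V\phi+\xi$. By Girsanov's theorem
(Liptser and Shiryaev, 2001, Chapter 7), the law of $X$ given $\phi=\varphi$ has density
$\exp(\varphi^TU-\varphi^TV\varphi/2)$ relative to its law given $\phi=0$. Integrating out $\varphi$ gives
the log-likelihood
\begin{equation}
\ell(\theta)=m^TU-\tfrac12m^TVm+\tfrac12(U-Vm)^T\Sigma(I+V\Sigma)^{-1}(U-Vm)-\tfrac12\log\det(I+V\Sigma).
\label{eq:lik}
\end{equation}
The $MLE$ $\hat\theta$ is any measurable maximizer of $\ell$ over $\Omega$. For deterministic $V$ this would
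be the likelihood of a Gaussian linear mixed model. The difficulty is that $V$ depends both on the random
effects and on the noise, so that conditioning on $V$ does not produce a Gaussian model.

We nevertheless use the Gaussian model, in which one observes $\phi+N(0,I)$, as a yardstick. Let $m_u$ and
$\Sigma_u$ be the derivatives of $m$ and $\Sigma$ in the direction $u\in\mathbb R^d$. At a given $\theta$, put
\begin{equation}
S=(I+\Sigma)^{-1/2},\qquad H=I-S^2=S\Sigma S,\qquad f_u=Sm_u,\qquad F_u=S\Sigma_uS.
\label{eq:white}
\end{equation}
The Fisher information of the Gaussian model is given by $u^T\I(\theta)u=f_u^Tf_u+\frac12\tr F_u^2$.
At the true value $\theta_0$ we set
\begin{equation}
\I=\I(\theta_0),\qquad \lambda=\mbox{least eigenvalue of }\I,\qquad N=2+\tr H^2+\tr\I.
\label{eq:lambda}
\end{equation}
These quantities are deterministic and do not involve the dynamics. The effective dimension $N$ is at most
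a constant times $n$.

We prove that $\lambda\to\infty$ is necessary and sufficient for consistency
(Theorem \ref{th:consistency}). We also prove that, at interior points, the normal and chi-square
approximations based on the observed information have error at most
$C_\epsilon N^\epsilon\lambda^{-1/2}$ (Theorem \ref{th:normality}). This holds even though the normalized
observed information may remain random in the limit, or have no limit at all.

The question is prompted by an assumption of Maitra and Bhattacharya (2016). They extend the $iid$ theory of
Delattre et al.\ (2013) to convergent sequences $(x^i,T_i)$ by checking the conditions of Hoadley (1971).
In doing so they postulate, in their (H5$^\prime$), that $\phi_i=\phi(x^i)$ for a continuous random
function $\phi$. Taken at face value, this makes the random effects strongly dependent, and theorems for
independent observations no longer apply. The later likelihood theory known to us also treats independent
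individuals; see Ruse et al.\ (2020), Delattre and Masuda (2025) and the survey of Delattre (2021).
Dependent effects have been studied extensively in linear models, for example by Miller (1977), Jiang (1996),
Dicker and Erdogdu (2017) and Tang et al.\ (2021). Kasonga (1990) and Della Maestra and Hoffmann (2023)
treat interacting diffusions without random effects through their mean-field limit. In our setting no such
limit need exist.

Our route to normality is closest in spirit to Sweeting (1980), who deduced it from a change of measure,
assuming that the normalized observed information converges in law, locally uniformly in the parameter.
We assume no convergence. Instead we realize the data for all parameter values on one probability space.
An interpolation argument shows that the score and the observed information at the true value vary slowly
along this coupling. This gives an approximate Stein identity, which we exploit in the manner of
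Nourdin and Peccati (2009). For Stein's method applied to the $MLE$ under independence, see
Anastasiou and Reinert (2017).

Section \ref{sec:consistency} deals with consistency and Section \ref{sec:normality} with asymptotic
normality. Each states a general theorem and then verifies its conditions for (\ref{eq:sde}).
Section \ref{sec:conclusion} concludes. The general theorems and a moment lemma are proved in the Appendix.

As for notation, $|\cdot|$ is the Euclidean (Hilbert--Schmidt) norm of a vector, matrix or tensor,
$\|\cdot\|_{\op}$ is the operator norm, $\|\cdot\|_p$ is the $L^p$ norm with $p\geq2$, and
$\|u\|=(u^T\I u)^{1/2}$. Inequalities between symmetric matrices refer to the nonnegative definite order.
We write $\partial_u$ for the derivative in $\theta$ along $u$. The positive constants $c$ and $C$ depend
only on $d,\Omega,\kappa,(K_k)$ and the indices concerned. \emph{They do not depend on $n$, or otherwise on
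the coefficients, the design, $m$ or $\Sigma$.} Limits are taken along arbitrary sequences of models sharing
$d,\Omega,\kappa,(K_k)$.

\section{Consistency of $MLE$ in the dependent set-up}
\label{sec:consistency}

\subsection{Regularity conditions for consistency}

Consider any family $\{P_\theta:\theta\in\Omega\}$ with positive densities $e^{\ell(\theta)}$ that are smooth in
$\theta$, and any nonnegative definite $\I$ with least eigenvalue $\lambda$. We use the following conditions,
for every $p$.
\begin{itemize}
\item[(1)] Under $P_\theta$, $\|\partial_u\ell(\theta)\|_p\leq C_p\|u\|$ for all $\theta\in\Omega$ and all $u$.
\item[(2)] Whenever $\theta,\theta+u\in\Omega$, some test of $P_\theta$ against $P_{\theta+u}$ has both error
probabilities at most $C_p\|u\|^{-p}$.
\end{itemize}
The next result adapts the method of Ibragimov and Has'minskii (1981, Section I.5) and Le Cam's two-point bound.

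\begin{theorem}
\label{th:general1}
(a) If $\lambda>0$ and (1) and (2) hold, then for all $\theta_0\in\Omega$ and $\tau,q\geq1$,
\begin{equation}
P_{\theta_0}\Big(\sup_{\theta\in\Omega,\ \|\theta-\theta_0\|\geq\tau}\ell(\theta)-\ell(\theta_0)\geq-1\Big)\leq C_q\tau^{-q}.
\label{eq:tail}
\end{equation}
(b) If (1) holds, there is $c>0$ such that for every estimator $\tilde\theta$, every $v\in\mathbb R^d$ and
every $u$ with $\max(|u|,\|u\|)\leq c$,
\[
\int_\Omega P_\theta\big(|v^T(\tilde\theta-\theta)|\geq|v^Tu|/2\big)\,d\theta\geq c.
\]
\end{theorem}

\subsection{Verification of the regularity conditions in our $SDE$ set-up}

By (H3), for $\theta,\vartheta\in\Omega$,
\begin{equation}
\pm\Sigma_u\leq\kappa^{-1}|u|\,\Sigma(\theta),\qquad \Sigma(\vartheta)\leq C\,\Sigma(\theta).
\label{eq:compare}
\end{equation}
For symmetric $F$, the quantity $\tr(AFAF)$ is increasing in $A\geq0$. Hence $\I(\theta)$ and $\tr H^2$ vary
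over $\Omega$ only within constant factors. In particular, the condition $\lambda\to\infty$ does not depend
on $\theta_0$.

The dynamics enter only through the next lemma.

\begin{lemma}
\label{lem:moments}
Assume (H1) and (H2). Let $\phi(s)=\mathsf m(s)+\mathsf A(s)z$, where $z$ is a standard normal vector
independent of $W$, and $\mathsf m,\mathsf A$ are smooth functions of a parameter $s$ of fixed dimension.
Suppose that $\|\partial_s^\alpha\phi_i(s)\|_2\leq C_\alpha$ for all $i$, $s$ and multi-indices $\alpha$.
Solve (\ref{eq:sde}) with $\phi=\phi(s)$, using the same $W$ for all $s$. If $Y$ is any of
$X_i$, $b_i(X)$, $\sigma_i(X)$, $c_i$, and $0\leq t_1<t_2\leq T_i$, then
\begin{equation}
\Big\|\sup_t|\partial_s^\alpha Y(t)|\Big\|_p\leq C_{\alpha,p},\qquad
\Big\|\Big(\int_{t_1}^{t_2}c_i^2\,dt\Big)^{-1}\Big\|_p\leq C_p(t_2-t_1)^{-4}.
\label{eq:moments}
\end{equation}
\end{lemma}

Thus all moments of $V_i$ and $V_i^{-1}$ are bounded under every $P_\theta$.

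\subsubsection{A quadratic statistic}

We work in the filtration of $W$, enlarged at time zero by the Gaussian variables that generate $\phi$.
For adapted $\gamma_i$, the Burkholder--Davis--Gundy and Minkowski inequalities give
\begin{equation}
\Big\|\sum_i\int\gamma_i\,dW_i\Big\|_p^2\leq C_p\sum_i\int\|\gamma_i(t)\|_p^2\,dt.
\label{eq:bdg}
\end{equation}
Suppose that $\|\gamma_i(t)\|_p\leq C_p$ for all $i,t,p$. Let $M_i=\int_0^{T_i}\gamma_i\,dW_i$ and
$[M]=\mathrm{diag}(\int_0^{T_i}\gamma_i^2dt)$. For a deterministic symmetric matrix $A$, It\^o's formula gives
\begin{equation}
M^TAM-\tr(A[M])=2\sum_i\int_0^{T_i}(AM(t))_i\,\gamma_i\,dW_i.
\label{eq:ito}
\end{equation}
By (\ref{eq:bdg}), $\|v^TM(t)\|_p\leq C_p|v|$ for deterministic $v$. A second application of (\ref{eq:bdg})
shows that (\ref{eq:ito}) has $L^p$ norm at most $C_p|A|$.

Take $S,f_u,F_u$ at $\theta$, fix $\bar m\in\mathbb R^n$, and define
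\begin{equation}
\zeta=S(\phi+M-\bar m),\qquad Q=f_u^T\zeta+\tfrac12\zeta^TF_u\zeta-\tfrac12\tr(SF_uS[M]).
\label{eq:Q}
\end{equation}
Under $P_\vartheta$, with $\bar\zeta=S(m(\vartheta)-\bar m)$, we claim that
\begin{equation}
\begin{split}
&EQ=f_u^T\bar\zeta+\tfrac12\bar\zeta^TF_u\bar\zeta+\tfrac12\tr(F_uS\Sigma(\vartheta)S),\\
&\|Q-EQ\|_p\leq C_p\big(|f_u|+|F_u|+|F_u\bar\zeta|\big).
\end{split}
\label{eq:Qbound}
\end{equation}
Indeed, $\zeta=\bar\zeta+\zeta_0+SM$, where $\zeta_0$ is centered normal, is known at time zero, and has
covariance at most $CI$ by (\ref{eq:compare}). The terms involving only $\zeta_0$ are Gaussian linear and
quadratic forms. Those involving only $M$ were just bounded. The cross term $\sum_i(SF_u\zeta_0)_iM_i$ is
centered, and its $L^p$ norm is at most $C_p|F_u|$ by (\ref{eq:bdg}).

\subsubsection{Verification of condition (1)}

Put $G=(I+V\Sigma)^{-1}V$, $r=(I+V\Sigma)^{-1}(U-Vm)$ and $q_u=m_u+\Sigma_ur$. Then
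\begin{equation}
\partial_uG=-G\Sigma_uG,\qquad \partial_ur=-Gq_u,
\label{eq:rules}
\end{equation}
and differentiation of (\ref{eq:lik}) yields
\begin{align}
\partial_u\ell&=m_u^Tr+\tfrac12r^T\Sigma_ur-\tfrac12\tr(G\Sigma_u),\label{eq:score}\\
\partial_u^k\ell&=\tfrac{(-1)^k}{2}\big\{(k-1)!\,\tr[(G\Sigma_u)^k]-k!\,q_u^T(G\Sigma_u)^{k-2}Gq_u\big\},\quad k\geq2.
\label{eq:higher}
\end{align}
The right hand sides are unchanged if $(m_u,\Sigma_u,G,r,q_u)$ is replaced by $(f_u,F_u,\Gamma,\rho,g_u)$, where
\[
\Gamma=S^{-1}GS^{-1},\qquad\rho=S^{-1}r,\qquad g_u=f_u+F_u\rho.
\]
Given $X$, the vector $\phi$ is normal with mean $m+\Sigma r$ and covariance $\Pi=\Sigma(I+V\Sigma)^{-1}$.
Write $D=V-I$. From $I+V\Sigma=(I+DH)S^{-2}$ and $V=(I+DH)+DS^2$ we obtain
\begin{equation}
\Pi=H(I+DH)^{-1},\qquad (I+DH)^{-1}=I-D\Pi,\qquad \Gamma=I+S(D-D\Pi D)S.
\label{eq:algebra}
\end{equation}

Now take $M=\xi$ and $\bar m=m(\theta)$ in (\ref{eq:Q}), so that $\zeta=S(U-m-D\phi)$. Under $P_\theta$, its
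conditional mean given $X$ is $S(I+\Sigma)r=\rho$, and its conditional covariance is $SD\Pi DS$.
By (\ref{eq:algebra}),
\[
\rho\rho^T-\Gamma=E(\zeta\zeta^T\mid X)-H-SVS.
\]
Therefore $\partial_u\ell(\theta)=E(Q-EQ\mid X)$. Since $\bar\zeta=0$, condition (1) follows from
(\ref{eq:Qbound}) and Jensen's inequality. The same inequality gives, under $P_\theta$,
\begin{equation}
\|v^T\rho\|_p\leq\|v^T\zeta\|_p\leq C_p|v|\quad\mbox{for deterministic }v.
\label{eq:rho}
\end{equation}

\subsubsection{Verification of condition (2)}

We first build an exactly unbiased observation of $\phi_i$. The construction is a fixed-horizon variant of
sequential maximum likelihood estimation (Liptser and Shiryaev, 2001, Chapter 17).

Cut $[0,T_i)$ into consecutive blocks of lengths $2^{-k}T_i$, $k\geq1$. Let $\alpha_i(t)=2^{5k}$ on the $k$-th
block until $\int_0^t\alpha_ic_i^2$ reaches $1$, and let $\alpha_i(t)=0$ from then on. By (\ref{eq:moments}),
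the probability that $1$ has not been reached by the end of block $k$ is at most $C_p2^{-kp}$, for every $p$.
So $\int\alpha_ic_i^2\,dt=1$ almost surely, and all moments of $\sup_t\alpha_i(t)$ are bounded.

Inserting the weight $\alpha_i$ in the integral defining $U_i$ gives the statistic $\phi_i+M_i$, with
$\gamma_i=\alpha_ic_i$. The matrix $[M]$ is observable too, and hence so is $Q$.

Choose $\bar m=m(\theta)+m_u/2$. Then $\bar\zeta=-f_u/2$ under $P_\theta$ and $\bar\zeta=f_u/2$ under
$P_{\theta+u}$. By (\ref{eq:Qbound}) the two means of $Q$ differ by $u^T\I(\theta)u\geq c\|u\|^2$.
Since $\|F_u\|_{\op}\leq C$, under both laws we have $\|Q-EQ\|_p\leq C_p\|u\|$. Comparing $Q$ with the
midpoint of its two means gives condition (2).

We have thus arrived at our first main result.

\begin{theorem}
\label{th:consistency}
Assume (H1)--(H3).
\begin{itemize}
\item[(i)] If $\lambda>0$, then $E_{\theta_0}\{(\hat\theta-\theta_0)^T\I(\hat\theta-\theta_0)\}^p\leq C_p$ for all
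$\theta_0\in\Omega$ and all $p$. In particular, $v^T\hat\theta$ has error of order $(v^T\I^{-1}v)^{1/2}$ for every $v$.
\item[(ii)] If $\lambda\geq1$, this rate is optimal: for every $v$ and every estimator $\tilde\theta$,
\[
\int_\Omega P_\theta\big(|v^T(\tilde\theta-\theta)|\geq c\,(v^T\I^{-1}v)^{1/2}\big)d\theta\geq c.
\]
\item[(iii)] The following are equivalent: $\lambda\to\infty$; the $MLE$ is consistent uniformly on $\Omega$;
some estimator is consistent at Lebesgue almost every $\theta\in\Omega$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from (\ref{eq:tail}). For (ii), apply Theorem \ref{th:general1}(b) with
$u=c\,\I^{-1}v/(v^T\I^{-1}v)^{1/2}$. For (iii), part (i) shows that $\lambda\to\infty$ implies uniform
consistency. If $\lambda$ is bounded along a subsequence, let $v$ be a unit eigenvector for $\lambda$ and let
$u$ be a fixed small multiple of $v$. Theorem \ref{th:general1}(b) and dominated convergence then rule out
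consistency almost everywhere.
\end{proof}

\section{Asymptotic normality of $MLE$ in the dependent set-up}
\label{sec:normality}

\subsection{Regularity conditions for asymptotic normality}

From now on we also assume:
\begin{itemize}
\item[(H4)] The distance from $\theta_0\in\Omega$ to the boundary of $\Omega$ is at least $\kappa$.
\end{itemize}
Any interior point satisfies (H4) after decreasing $\kappa$. Let $\mathbb B$ be the ball of radius $\kappa/2$
about $\theta_0$. Write $-\nabla^2\ell(\hat\theta)=\hat R^T\hat R$, where $\hat R$ is the upper triangular
Cholesky factor. We put $\hat R=0$ if this matrix is not positive definite.

Return to the general family of Theorem \ref{th:general1}. Suppose that data $X^\vartheta\sim P_\vartheta$,
$\vartheta\in\mathbb B$, are defined on a common probability space. Let $\ell(\theta;\vartheta)$ be the
log-likelihood of $X^\vartheta$ at $\theta$, assumed to be almost surely $C^\infty$ on $\mathbb B^2$.
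The further conditions are the following, for every $p$.
\begin{itemize}
\item[(3)] $\|(\partial_u^2\ell)(\theta;\theta)\|_p\leq C_p\|u\|^2$ for all $\theta\in\mathbb B$ and all $u$.
\item[(4)] $\|\mathcal M\|_p\leq C_p$, where
$\mathcal M=\lambda^{1/2}\sup\{|\partial_u^3\ell(\theta;\theta_0)|:\|u\|=1,\ \|\theta-\theta_0\|\leq\kappa\lambda^{1/2}/2\}$.
\item[(5)] $\|\partial_\theta^\alpha\partial_\vartheta^\beta\ell(\theta;\vartheta)\|_p\leq C_{\alpha,\beta,p}N^3$
on $\mathbb B^2$, for all multi-indices $\alpha\neq0$ and $\beta$.
\end{itemize}
Condition (5) is deliberately crude. All that matters is that the power of $N$ does not grow with the order
of the derivative. No law of large numbers or central limit theorem is assumed.

\begin{theorem}
\label{th:general2}
Suppose that (H4) and conditions (1)--(5) hold for some $N\geq\lambda\geq1$. Let $\Phi$ be the standard
normal law on $\mathbb R^d$. Then for every $\epsilon>0$,
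\begin{align}
\sup_{\mathcal C\ \mathrm{convex\ Borel}}\big|P_{\theta_0}\big(\hat R(\hat\theta-\theta_0)\in\mathcal C\big)-\Phi(\mathcal C)\big|
&\leq C_\epsilon N^\epsilon\lambda^{-1/2},\label{eq:BE}\\
\sup_x\big|P_{\theta_0}\big(2\{\ell(\hat\theta)-\ell(\theta_0)\}\leq x\big)-P(\chi_d^2\leq x)\big|
&\leq C_\epsilon N^\epsilon\lambda^{-1/2}.\label{eq:Wilks}
\end{align}
The constant depends only on $\epsilon,d,\Omega,\kappa$ and the constants in (1)--(5).
\end{theorem}

\subsection{Verification of the regularity conditions in our $SDE$ set-up}

We take $N$ from (\ref{eq:lambda}) and may assume that $\lambda\geq1$. By (\ref{eq:compare}),
$\Sigma_u=\Sigma(\theta_0)^{1/2}O_u\Sigma(\theta_0)^{1/2}$, where $O_u$ is symmetric, is linear in $u$, and
satisfies $\|O_u\|_{\op}\leq|u|/\kappa$. For a standard normal $z$ independent of $W$, define
\begin{equation}
\phi^\vartheta=m(\vartheta)+\Sigma(\theta_0)^{1/2}(I+O_{\vartheta-\theta_0})^{1/2}z.
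\label{eq:coupling}
\end{equation}
Let $X^\vartheta$ solve (\ref{eq:sde}) with $\phi=\phi^\vartheta$, using the same $W$ for all $\vartheta$.
By the binomial series, all derivatives of $(I+O_{\vartheta-\theta_0})^{1/2}$ are bounded in operator norm on
$\mathbb B$. Hence Lemma \ref{lem:moments} applies.

\subsubsection{Verification of conditions (3) and (4)}

Consider the nonnegative quadratic form
\[
\mathcal Q_\theta(u)=q_u^TGq_u+\tr[(G\Sigma_u)^2]=g_u^T\Gamma g_u+\tr[(\Gamma F_u)^2].
\]
By (\ref{eq:algebra}), $0\leq\Gamma\leq I+SVS$, so that
\[
\mathcal Q_\theta(u)\leq|g_u|^2+\sum_iV_i(Sg_u)_i^2+|(I+SVS)F_u|^2.
\]
Apply (\ref{eq:rho}) to the rows of $F_u$ and $SF_u$, and use the moment bounds for $V_i$. The H\"older and
Minkowski inequalities give $\|\mathcal Q_\theta(u)\|_p\leq C_p\|u\|^2$ under $P_\theta$. In view of
(\ref{eq:higher}), this proves (3).

Let $u_1,\ldots,u_d$ be orthonormal for $\|\cdot\|$, and put $\mathcal Q(\theta)=\sum_j\mathcal Q_\theta(u_j)$.
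If $\|u\|=1$, then $|u|\leq\lambda^{-1/2}$ and $\mathcal Q_\theta(u)\leq\mathcal Q(\theta)$. Moreover
$\|G^{1/2}\Sigma_uG^{1/2}\|_{\op}\leq C\lambda^{-1/2}$, by (\ref{eq:compare}) and
$G^{1/2}\Sigma G^{1/2}\leq I$. From (\ref{eq:rules}) and (\ref{eq:higher}) we get the deterministic inequality
\[
|\partial_u^3\ell(\theta)|+|\partial_u\mathcal Q(\theta)|\leq C\lambda^{-1/2}\mathcal Q(\theta).
\]
Gronwall's lemma yields $\mathcal M\leq C\mathcal Q(\theta_0)$, which proves (4).

\subsubsection{Verification of condition (5)}

Fix $\theta\in\mathbb B$ and $|u|\leq1$, and take $S,H,f_u,F_u$ at $\theta$. The norms $|H|$, $|f_u|$ and
$|F_u|$ are at most $C\sqrt N$. By polarization it suffices to bound the $\vartheta$-derivatives of
(\ref{eq:score}) and (\ref{eq:higher}). Care is needed because $n$ can be arbitrarily large compared with $N$.

Write
\[
\psi=S(\phi^\vartheta-m(\theta))=\bar\psi(\vartheta)+\mathsf A(\vartheta)z.
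\]
All derivatives of $\mathsf A$ are bounded in operator norm. All derivatives of $\bar\psi=f_{\vartheta-\theta}$
and of $\mathsf A\mathsf A^T=H+F_{\vartheta-\theta}$ have Euclidean norm at most $C\sqrt N$. In both statements
derivatives of order zero are included.

Since $\phi=m(\theta)+S^{-1}\psi$, every quantity below is a function $Y(\psi,W)$. Let $\nabla$ denote the
gradient in $\psi$. The symbol $\partial_\vartheta^\beta\nabla^kY$ means that we form $\nabla^kY$, substitute
$\psi=\psi(\vartheta)$, and then differentiate. We use three notions of size, each uniform in
$\vartheta\in\mathbb B$:
\begin{itemize}
\item $Y\in\mathcal D(s)$ if $\|\partial_\vartheta^\beta\nabla^kY\|_p\leq C_{\beta,k,p}\,s$ for all $\beta,k,p$;
\item $Y\in\mathcal O(s)$ if $\|\partial_\vartheta^\beta Y\|_p\leq C_{\beta,p,\epsilon}N^\epsilon s$ for all
$\beta,p$ and $\epsilon>0$;
\item a matrix is \emph{tame} if it satisfies the last bound with $s=1$ and with the operator norm in place of
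the Euclidean norm.
\end{itemize}
Clearly $\mathcal D(s)\subset\mathcal O(s)$. By the Leibniz rule and H\"older's inequality, sizes multiply under
products, products of tame matrices are tame, and tame matrices preserve $\mathcal O(s)$. By Minkowski's
inequality, an array whose entries lie uniformly in $\mathcal D(s_i)$ lies in $\mathcal D((\sum s_i^2)^{1/2})$.

\paragraph{Step 1: functionals of the paths.}
Apply Lemma \ref{lem:moments} to $\phi^\vartheta+S^{-1}\sum_{l\leq k}s_lz_l$, where the $z_l$ are new independent
standard normal vectors and $|s_l|\leq1$. This is allowed because $(S^{-1}z_l)_i$ has variance $1+\Sigma_{ii}$.
At $s=0$, the derivative $\partial_{s_1}\cdots\partial_{s_k}\partial_\vartheta^\beta Y$ has conditional second
moment $|\partial_\vartheta^\beta\nabla^kY|^2$ given $(z,W)$. Thus $D_{ii}\in\mathcal D(1)$. Differentiating under
the stochastic integrals and using (\ref{eq:bdg}) and (\ref{eq:ito}), we get in the same way
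\begin{equation}
v^T\xi\in\mathcal D(|v|),\qquad \xi^TA\xi-\tr(AV)\in\mathcal D(|A|)
\label{eq:step1}
\end{equation}
for deterministic $v$ and deterministic symmetric $A$.

\paragraph{Step 2: multiplication by $\psi$.}
We claim that for $\mathbb R^n$-valued $w$,
\begin{equation}
w\in\mathcal D(s)\quad\Longrightarrow\quad\psi^Tw\in\mathcal D(s\sqrt N).
\label{eq:step2}
\end{equation}
Let $\boldsymbol\delta(v)=z^Tv-\mathrm{div}_zv$ be the Gaussian divergence of a vector field $v(z)$. Meyer's
inequality (Nualart, 2006, Proposition 1.5.4) states that
\[
\|\boldsymbol\delta(v)\|_p\leq C_p(\|v\|_p+\|\nabla_zv\|_p),
\]
with $C_p$ independent of the dimension. It extends to fields with tensor-valued components, by pairing these
with an independent standard normal tensor. We apply it conditionally on $W$. Now
\[
\psi^Tw=\bar\psi^Tw+\boldsymbol\delta(\mathsf A^Tw)+\tr(\mathsf A\mathsf A^T\nabla w),\qquad
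\nabla_z(\mathsf A^Tw)=\mathsf A^T(\nabla w)\mathsf A.
\]
Both $\boldsymbol\delta$ and $\nabla_z$ commute with $\partial_\vartheta$. Bounding the trace by the
Cauchy--Schwarz inequality, we find that every $\vartheta$-derivative of $\psi^Tw$ has $L^p$ norm at most
$Cs\sqrt N$. Finally, $\nabla^k(\psi^Tw)$ is the sum of $\sum_i\psi_i\nabla^kw_i$ and $k$ rearrangements of
$\nabla^{k-1}w$. The same argument applies to the first term, and (\ref{eq:step2}) follows.

Put $y=\xi+DS\psi$ and $\rho_1=\psi+Sy$. Since $v^TDS\psi=\psi^T(SDv)$, (\ref{eq:step1}) and (\ref{eq:step2})
show that $v^Tx\in\mathcal D(\sqrt N|v|)$ for $x\in\{\xi,y,\rho_1\}$. Applying this to each row of a
deterministic matrix $A$, we get
\begin{equation}
Ax\in\mathcal D(N)\ \mbox{ and }\ DAx\in\mathcal D(N)\quad\mbox{whenever }|A|\leq C\sqrt N,\ x\in\{\xi,y,\rho_1\}.
\label{eq:rows}
\end{equation}

\paragraph{Step 3: the random matrices.}
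The inequality of Lieb and Thirring (1976) states that $\tr[(A^{1/2}A'A^{1/2})^p]\leq\tr(A^pA'^p)$ for
$A,A'\geq0$ and $p\geq1$. Since $0\leq H\leq I$, it implies for diagonal $D'$ and $p\geq2$ that
\[
\|D'H^{1/2}\|_{\op}^{2p}\leq\sum_i(H^2)_{ii}|D'_{ii}|^{2p}.
\]
For $D'=\partial_\vartheta^\beta D$ or $D'=V^{-1/2}$, the right hand side has mean at most $CN$. As $p$ is
arbitrary, $DH^{1/2}$ is tame, and all $L^p$ norms of $\|V^{-1/2}H^{1/2}\|_{\op}$ are at most $CN^\epsilon$.

By (\ref{eq:algebra}), $\Pi=H^{1/2}B^{-1}H^{1/2}$, where
$B=I+H^{1/2}DH^{1/2}=S^2+H^{1/2}VH^{1/2}$ is tame. For a unit vector $v$, the Cauchy--Schwarz inequality gives
\[
1=\big(|Sv|^2+|H^{1/2}v|^2\big)^2\leq(v^TBv)\big(1+\|V^{-1/2}H^{1/2}\|_{\op}^2\big).
\]
The derivatives of $B^{-1}$ are sums of products of $B^{-1}$ and derivatives of $B$. Hence $B^{-1}$, $D\Pi$ and
$D\Pi D$ are tame, and so is $\Gamma-SDS$.

By (\ref{eq:compare}), $F_u=H^{1/2}O$ with $\|O\|_{\op}\leq C$. As $S$ commutes with $H$, the matrix $DSF_u$ is
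tame. It also lies in $\mathcal D(\sqrt N)$, as does $DHD$. Next, $\Pi=H-\Pi DH$ gives
$D\Pi D=(I-D\Pi)DHD$. We conclude that
\begin{equation}
\Gamma F_u\mbox{ is tame},\qquad\Gamma F_u\in\mathcal O(\sqrt N),\qquad D\Pi D\in\mathcal O(\sqrt N).
\label{eq:step3}
\end{equation}

\paragraph{Step 4: the derivatives of the log-likelihood.}
We have $U-Vm=\xi+VS^{-1}\psi=y+(I+DH)S^{-1}\psi$. So by (\ref{eq:algebra}),
\[
\rho=\psi+S(I-D\Pi)y=\rho_1-\rho_2,\qquad\rho_2=S(D-D\Pi D)Hy.
\]
By (\ref{eq:rows}) and Step 3, $\rho_2\in\mathcal O(N)$. Write $g_u=(f_u+F_u\rho_1)-F_u\rho_2$. The bracket lies in
$\mathcal D(N)$, and it stays there after multiplication by $SDS$. Since $\Gamma-SDS$ and $\Gamma F_u$ are tame,
both $g_u$ and $\Gamma g_u$ lie in $\mathcal O(N)$. Together with (\ref{eq:higher}) and (\ref{eq:step3}), this
gives $\partial_u^k\ell\in\mathcal O(N^2)$ for every $k\geq2$.

It remains to treat the score. The terms $f_u^T\rho$, $\rho_2^TF_u\rho_1$ and $\rho_2^TF_u\rho_2$ lie in
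$\mathcal O(N^2)$. Put $A=SF_uS$ and note that $\rho_1=S\xi+(I+SDS)\psi$. Then
\[
\rho_1^TF_u\rho_1-\tr(\Gamma F_u)=\{\xi^TA\xi-\tr(AV)\}+\psi^Tw-\tr(HF_u)+\tr(AD\Pi D),
\]
where $w=(I+SDS)F_u(\rho_1+S\xi)$ lies in $\mathcal D(N)$ by (\ref{eq:rows}). By (\ref{eq:step1}),
(\ref{eq:step2}) and (\ref{eq:step3}), each term on the right lies in $\mathcal O(N^2)$. Thus
$\partial_u\ell\in\mathcal O(N^2)$, and condition (5) holds.

\medskip
The bounds (\ref{eq:BE}) and (\ref{eq:Wilks}) are trivial when $\lambda<1$. We have therefore proved our second
main result.

\begin{theorem}
\label{th:normality}
Assume (H1)--(H4), and define $\lambda$ and $N$ by (\ref{eq:lambda}). Then (\ref{eq:BE}) and (\ref{eq:Wilks}) hold
for every $n$ and every $\epsilon>0$. In particular, if $\lambda\to\infty$ and $\lambda\geq N^\delta$ for some
fixed $\delta>0$, then
\[
\hat R(\hat\theta-\theta_0)\stackrel{\mathcal L}{\rightarrow}N(0,I_d),\qquad
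2\{\ell(\hat\theta)-\ell(\theta_0)\}\stackrel{\mathcal L}{\rightarrow}\chi_d^2.
\]
\end{theorem}

\subsection{Efficiency and special cases}

Let $\I=R^TR$ be the Cholesky factorization, and put
\begin{equation}
\Delta=R^{-T}\nabla\ell(\theta_0),\qquad\J=-R^{-T}\nabla^2\ell(\theta_0)R^{-1}.
\label{eq:DJ}
\end{equation}

\begin{corollary}
\label{cor:lamn}
Assume (H1)--(H4), $\lambda\to\infty$ and $\lambda\geq N^\delta$ for some $\delta>0$. Then, for each $h$,
\[
\ell(\theta_0+R^{-1}h)-\ell(\theta_0)=h^T\Delta-\tfrac12h^T\J h+o_P(1),\qquad
R(\hat\theta-\theta_0)=\J^{-1}\Delta+o_P(1).
\]
The pair $(\Delta,\J)$ is tight. Every limit law is that of $(\J_\infty^{1/2}Z,\J_\infty)$, with $\J_\infty$
almost surely positive definite and $Z\sim N(0,I_d)$ independent of $\J_\infty$.
\end{corollary}

Along each convergent subsequence, the model is therefore locally asymptotically mixed normal, and the $MLE$ is
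efficient in the sense of Jeganathan (1982). The proof is in the Appendix.

For a single variance parameter, the side condition $\lambda\geq N^\delta$ disappears.

\begin{corollary}
\label{cor:one}
Assume (H1) and (H2). Let $\phi\sim N(m,\omega^2\Sigma_1)$, where $m$ and $\Sigma_1$ are known with bounded entries
and $\omega^2$ ranges over a compact interval in $(0,\infty)$. Put $J=\sum_j\min(e_j,1)^2$, where the $e_j$ are the
eigenvalues of $\Sigma_1$. A consistent estimator of $\omega^2$ exists if and only if $J\to\infty$. In that case the
$MLE$ is consistent, and at each interior point (\ref{eq:BE}) and (\ref{eq:Wilks}) hold with right hand side
$C_\epsilon J^{-1/2+\epsilon}$.
\end{corollary}

\begin{proof}
Here $\lambda=\tr H^2/(2\omega_0^4)\asymp J$ and $N\asymp1+J$.
\end{proof}

\paragraph{Independent and crossed effects.}
If the $\phi_i$ are $iid$ $N(\mu,\omega^2)$, then $\lambda\asymp N\asymp n$. The error in (\ref{eq:BE}) is
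$O(n^{-1/2+\epsilon})$, with or without interaction. Neither convergence of $(x^i,T_i)$ nor invertibility of a
limiting information has to be assumed. For crossed effects $\phi_{jk}=\mu+\alpha_j+\beta_k$ on an
$n_1\times n_2$ layout, $2\leq n_1\leq n_2$, with $\mu$ and both variances unknown, one finds
$\lambda\asymp n_1$ and $N\asymp n_2$. The error is then $O(n_2^\epsilon n_1^{-1/2})$.

\paragraph{Continuous random fields.}
Let $\phi_i=\phi(x^i)$ for a Gaussian process with known constant mean and continuous covariance $\omega^2k$ on a
compact interval, and let the sequence $(x^i)$ be dense in that interval. If $k$ has finite rank, then $J$ is
bounded. Otherwise, for any $l$, choose $l$ points with a nonsingular Gram matrix. Averaging over many design points
near each of them shows that $\Sigma_1$ eventually has $l$ eigenvalues above $1$, so $J\to\infty$. Thus $\omega^2$
is consistently estimable exactly when $k$ has infinite rank, and its studentized $MLE$ is then asymptotically
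normal at interior points. This is true however rough or smooth the field is.

On the other hand, suppose that the mean $\mu$ is unknown and that constants belong to the reproducing kernel
Hilbert space of $k$. Then $\mathbf 1^T(I+\Sigma)^{-1}\mathbf 1$ is bounded, and by
Theorem \ref{th:general1}(b) no estimator of $\mu$ is consistent.

\paragraph{Random normalization is necessary.}
Take $a_i=0$, $b_i=x_i$, $\sigma_i=1$, $x^i=0$, $T_i=1$ and $\phi_i=(-1)^i\mu+z_0$, with a common $z_0\sim N(0,1)$.
Then $\lambda\asymp N\asymp n$. At $\mu=0$,
\[
-\frac{\ell''}{n}=\frac1n\sum_iV_i-\frac{(\sum_i(-1)^iV_i)^2}{n(1+\sum_iV_i)}\stackrel{a.s.}{\longrightarrow}E(V_1\mid z_0),
\]
which is not constant. By Corollary \ref{cor:lamn}, the limit law of $\sqrt n\,\hat\mu$ is a non-normal scale mixture.

\paragraph{The exponent $1/2$ cannot be improved.}
Take $a_i=0$, $b_i=\sigma_i=T_i=1$ and $\phi_i$ $iid$ $N(0,\omega^2)$. By the Edgeworth expansion,
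$P(\hat\omega^2\leq\omega_0^2)=P(\chi_n^2\leq n)=\frac12+\frac1{3\sqrt{\pi n}}+o(n^{-1/2})$.

\section{Summary and conclusion}
\label{sec:conclusion}

Delattre et al.\ (2013) and Maitra and Bhattacharya (2016) based likelihood inference for $SDE$'s with Gaussian
random effects on the independence of the individuals. Under (H1)--(H3), we have shown that independence can be
dropped, both for the random effects and for the dynamics. Whether the parameter can be estimated, and at what rate,
is decided by the information matrix of an ordinary linear mixed model. At interior points, Wald and likelihood ratio
regions have coverage error at most $C_\epsilon N^\epsilon\lambda^{-1/2}$.

Our smoothness and non-degeneracy assumptions are stronger than those of the earlier papers, and we require $m$ and
$\Sigma$ to be affine in the parameter. The consistency criterion is exact in all cases. We have shown that the same
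criterion gives normality when the only unknown is a variance factor. In general, our proof of normality needs
$\lambda$ to exceed some positive power of $N$, and we do not know whether $\lambda\to\infty$ alone suffices.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Theorem \ref{th:general1}]
(a) Put $h=\I^{1/2}(\theta-\theta_0)$, $p=4d$ and $Y(h)=\exp\{(\ell(\theta)-\ell(\theta_0))/p\}$. By a change of
measure, the $L^p(P_{\theta_0})$ norm of $\partial_uY$ is $p^{-1}$ times the $L^p(P_\theta)$ norm of
$\partial_u\ell(\theta)$. So (1) gives $\|Y(h)-Y(h')\|_p\leq C|h-h'|$. This bound persists when $Y$ is extended to
$\mathbb R^d$ by nearest-point projection onto its convex domain. By Kolmogorov's criterion, the H\"older seminorm of
order $1/2$ of $Y$ on any unit cube is bounded in $L^p$.

If $A$ is the acceptance region for $\theta_0$ of the test in (2), then
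\[
P_{\theta_0}(Y(h)\geq1/4)\leq P_{\theta_0}(A^c)+4^pP_\theta(A)\leq C_q|h|^{-q}.
\]
Consider the part of the domain lying in a unit cube at distance $k\geq1$ from the origin. Using a $\delta$-net of
this part, we see that $\sup Y\geq1/2$ there with probability at most $C_q\delta^{-d}k^{-q}+C\delta^{2d}$.
Take $\delta=k^{-q/(2d)}$ and sum over the cubes. Since $q$ is arbitrary and $e^{-1/p}>1/2$, (\ref{eq:tail}) follows.

(b) The total variation distance between $P_\theta$ and $P_{\theta+u}$ is at most
$\int_0^1E_{\theta+su}|\partial_u\ell(\theta+su)|\,ds\leq C\|u\|$. For small $c$ this is at most $1/2$. The
integrand in (b), evaluated at $\theta$ and at $\theta+u$, therefore sums to at least $1/2$. Integrate over $\theta$
in a fixed closed ball in the interior of $\Omega$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
The solution of (\ref{eq:sde}) and the integrals $\xi_i,V_i$ have versions that are smooth in $\phi$, with
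derivatives given by formal differentiation (Kunita, 1990, Chapters 3 and 4). For fixed $n$, It\^o's formula and
Gronwall's lemma bound the conditional moments of these derivatives, given $z$, by a constant times $e^{C'|z|}$.
All moments below are therefore finite. The point is to bound them uniformly in $n$.

We argue by induction on $|\alpha|$. For $\alpha\neq0$, the process $Y=\partial_s^\alpha X$ satisfies, on $[0,T_i]$,
\[
dY_i=\sum_j(\partial_ja_i+\phi_i\partial_jb_i)Y_j\,dt+\sum_j\partial_j\sigma_i\,Y_j\,dW_i+d\mathcal R_i.
\]
The term $\mathcal R_i$ involves only $X$, its derivatives of lower order, and $\phi_i$ with its derivatives.
By (H1), H\"older's inequality and the induction hypothesis, $\|\sup_t|\mathcal R_i|\|_p\leq C$.
For $\alpha=0$ we use instead $|f(x)|\leq K_0+\sum_j\sup|\partial_jf|\,|x_j|$.

Let $g_p(t)=\max_i\|\sup_{t'\leq t}|Y_i(t')|\|_p$, and let $1/p-1/p'=\delta>0$. Since $\phi_i$ is Gaussian,
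$\|\phi_i\|_{1/\delta}\leq C\delta^{-1/2}$. In both cases, (H1) and the H\"older and Burkholder--Davis--Gundy
inequalities give
\[
g_p(t)\leq C+C\delta^{-1/2}\int_0^tg_{p'}+C\Big(\int_0^tg_p^2\Big)^{1/2}.
\]
After squaring, Gronwall's lemma removes the last term:
\[
g_p(t)\leq C+C\delta^{-1/2}\int_0^tg_{p'},
\]
with $C$ uniform over bounded ranges of exponents. Iterate with $\delta_k=k^{-3/2}/(6p)$, $k\geq1$. As
$\sum\delta_k<1/(2p)$, all exponents stay in $[p,2p]$. The $k$-th term of the iteration is at most
$C^{k+1}(k!)^{3/4}/k!$, which is summable. The remainder tends to zero because $g_{2p}(K_0)<\infty$. This proves the
first bound for $X_i$. For the other processes, use the chain rule and $\sigma_i\geq\kappa$.

For the second bound it suffices to consider $\beta(t)=b_i(X(t))$ in place of $c_i$, since $\sup_t\sigma_i(X(t))$
has bounded moments. Fix an integer $k\geq2$, let $0<h\leq c_k(t_2-t_1)$ with $c_k$ small, and put $r_l=t_1+lh$ for
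$0\leq l\leq k$. By Taylor's formula, (H1) and the first bound,
\[
\beta(r_{l+1})-\beta(r_l)=\Xi_l+\mathcal E_l,\qquad\|\mathcal E_l\|_p\leq C_ph,
\]
where
\[
\Xi_l=\sum_j(\sigma_j\partial_jb_i)(X(r_l))\{W_j(r_{l+1}\wedge T_j)-W_j(r_l\wedge T_j)\}.
\]
Given the past, $\Xi_l$ is normal. By (H2), its variance is at least $\kappa^4h/4$ whenever
$|\beta(r_l)|<h^{3/4}\leq\kappa/2$.

Suppose that $|\beta(r_l)|<h^{3/4}$ for all $l\leq k$. Then either some $|\mathcal E_l|$ exceeds $h^{3/4}$, or
$|\Xi_l|\leq3h^{3/4}$ for all $l<k$. By Markov's inequality and successive conditioning, this supposition holds with
probability at most $C_kh^{k/4}$.

Also, the oscillation of $\beta$ on $[r_l,r_l+h^2]$ has $L^p$ norm at most $C_ph$. Outside an event of probability
$C_kh^{k/4}$, we therefore have $|\beta|\geq h^{3/4}/2$ on one of these intervals. Hence
\[
P\Big(\int_{t_1}^{t_2}\beta^2dt<h^4\Big)\leq C_kh^{k/4}\quad\mbox{for all }0<h\leq c_k(t_2-t_1).
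\]
Since $k$ is arbitrary, integrating this tail proves the second bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:general2}]
Put $\eta=\lambda^{-1/2}$. We may take $\epsilon$ small, and $\lambda$ larger than a constant depending on
$\epsilon$. Use the notation (\ref{eq:DJ}), and let $u_1,\ldots,u_d$ be the columns of $R^{-1}$. Then $\|u_j\|=1$
and $|u_j|\leq\eta$.

\emph{Step 1: the score and information at the true value vary slowly.}
Let $Y(\vartheta)$ be either $(\partial_{u_j}\ell)(\vartheta;\vartheta)$ or
$(\partial_{u_j}\partial_{u_l}\ell)(\vartheta;\vartheta)$. For a Euclidean unit vector $e$, put
$y(t)=Y(\theta_0+te)$, $0\leq t\leq\kappa/2$. Conditions (1) and (3) give $\|y(t)\|_p\leq C$. Condition (5) gives
$\|y^{(k)}(t)\|_p\leq C_kN^3$.

Choose weights $w_0,\ldots,w_{k-1}$ such that $\sum_iw_i\pi(i)=\pi'(0)$ for all polynomials $\pi$ of degree less
than $k$. Comparing $y'(0)$ with $\delta^{-1}\sum_iw_iy(i\delta)$ by Taylor's formula, we obtain the
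Landau--Kolmogorov inequality
\[
\|y'(0)\|_p\leq C_k(\delta^{-1}+\delta^{k-1}N^3),\qquad0<\delta\leq\kappa/(2k).
\]
Take $\delta=\kappa N^{-3/k}/(2k)$ and $k>3/\epsilon$. Then $\|y'(0)\|_p\leq CN^\epsilon$. So the derivative of $Y$
at $\theta_0$ along any $u_j$ has $L^p$ norm at most $C\eta N^\epsilon$.

\emph{Step 2: an approximate Stein identity.}
Compute the statistics $\Delta$ and $\J$ from the data $X^{\theta_0+tu_j}$, keeping the evaluation point at
$\theta_0$. Their derivatives in $t$ come from the total derivatives of Step 1, after subtracting the partial
derivatives in the evaluation point. For $\Delta_l$ that partial derivative is $-\J_{jl}$. For $\J$ it is at most
$C\eta\mathcal M$ in norm. Hence, at $t=0$,
\[
\Big\|\frac{d\Delta_l}{dt}-\J_{jl}\Big\|_p+\Big\|\frac{d\J}{dt}\Big\|_p\leq C\eta N^\epsilon.
\]
Let $g$ be a bounded $C^1$ function whose gradient grows at most linearly. We differentiate
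$E_{\theta_0+tu_j}g(\Delta,\J)$ at $t=0$ in two ways. Differentiating the density gives $E[\Delta_jg]$, which is
justified by the uniform second moment bound in (1). Differentiating along the coupling is justified by (5).
Equating the results gives
\begin{equation}
\Big|E\Big[\Delta_jg-\sum_l\J_{jl}\frac{\partial g}{\partial\Delta_l}\Big]\Big|
\leq C\eta N^\epsilon\,\|(\nabla g)(\Delta,\J)\|_2.
\label{eq:stein}
\end{equation}

\emph{Step 3: the observed information is not small.}
Let $1\leq\tau\leq\kappa/(2\eta)$. Outside the event in (\ref{eq:tail}), every $h$ with $|h|=\tau$ satisfies
\[
-2\geq\ell(\theta_0+R^{-1}h)+\ell(\theta_0-R^{-1}h)-2\ell(\theta_0)\geq-h^T\J h-\eta\mathcal M\tau^3.
\]
Consequently,
\begin{equation}
P(\J\not\geq\tau^{-2}I)\leq C_q\tau^{-q}+P(\eta\mathcal M\tau^3>1).
\label{eq:lower}
\end{equation}
Now take $\tau=\lambda^\epsilon\leq N^\epsilon$ and put $\hat h=R(\hat\theta-\theta_0)$. By (\ref{eq:tail}),
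(\ref{eq:lower}), (3) and (4), with probability at least $1-C\eta$,
\begin{equation}
\tau^{-2}I\leq\J\leq\tau I,\qquad|\hat h|\leq\tau,\qquad\mathcal M\leq\tau.
\label{eq:good}
\end{equation}

\emph{Step 4: the studentized score.}
Below, $a$ denotes an exponent that depends only on $d$ and may change from line to line. Let $\chi(\J)\in[0,1]$ be
a smooth cutoff, with gradient at most $C\tau^2$, which equals $1$ when $\tau^{-2}I\leq\J\leq\tau I$ and vanishes
unless $\frac12\tau^{-2}I\leq\J\leq2\tau I$. On its support let $\J=L^TL$ be the Cholesky factorization. There $L$,
$L^{-1}$ and their first derivatives in $\J$ are bounded by $C\tau^a$. Put $Z=L^{-T}\Delta$, and let $\nu$ be the
law of $Z$ under $\chi\,dP/E\chi$.

For a $C^2$ function $f$ with bounded first and second derivatives, apply (\ref{eq:stein}) to
$g=\chi\,(L^{-1}\nabla f(Z))_j$ and sum over $j$. This gives
\[
\Big|\int\{\tr\nabla^2f(x)-x^T\nabla f(x)\}\,\nu(dx)\Big|
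\leq C\eta N^\epsilon\tau^a\big(\sup|\nabla f|+\sup|\nabla^2f|\big).
\]
The integrand is the generator of the Ornstein--Uhlenbeck semigroup $(\mathsf P_s)$ applied to $f$. For
$f=\mathsf P_s1_{\mathcal C}$, the last bracket is at most $Ce^{-s}/\min(s,1)$. Integrating over $s\geq t$, where
$t\leq1/2$, we get
\[
|\nu(\mathsf P_t1_{\mathcal C})-\Phi(\mathcal C)|\leq C\eta N^\epsilon\tau^a\log(1/t).
\]
The smoothing inequality of G\"otze (1991, Lemma 2.11) states that, for any probability measure $\nu$ on
$\mathbb R^d$ and $t\leq1/2$,
\[
\sup_{\mathcal C}|\nu(\mathcal C)-\Phi(\mathcal C)|\leq
C_d\Big\{\sup_{\mathcal C}|\nu(\mathsf P_t1_{\mathcal C})-\Phi(\mathcal C)|+\sqrt t\Big\},
\]
the suprema being over convex Borel sets. With $t=\eta^2$, the left hand side is at most $C\eta N^{a\epsilon}$.
Since $E\chi\geq1-C\eta$, the same bound holds for the law of $Z$ under $P$, however $Z$ is defined off the support
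of $\chi$.

\emph{Step 5: the $MLE$.}
On the event (\ref{eq:good}), $\hat\theta$ is an interior point. Taylor expansion of the likelihood equation gives
$|\Delta-\J\hat h|\leq C\eta\tau^3$. The normalized observed information at $\hat\theta$ differs from $\J$ by at
most $C\eta\tau^2$. It is thus positive definite, and its Cholesky factor is $\hat RR^{-1}$. Therefore
\[
|\hat R(\hat\theta-\theta_0)-Z|\leq C\eta\tau^a.
\]
Expanding $\ell$ about $\hat\theta$ gives, on the same event,
\[
2\{\ell(\hat\theta)-\ell(\theta_0)\}=|\hat R(\hat\theta-\theta_0)|^2\{1+O(\eta\tau^a)\}.
\]
The $\Phi$-measure of the $\delta$-neighbourhood of the boundary of a convex set is at most $C_d\delta$. Also,
$x$ times the $\chi_d^2$ density at $x$ is bounded. So (\ref{eq:BE}) and (\ref{eq:Wilks}) hold with $N^{a\epsilon}$
in place of $N^\epsilon$. Since $\epsilon$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lamn}]
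Conditions (1) and (3) bound all moments of $(\Delta,\J)$, and (4) gives the quadratic expansion. By
(\ref{eq:lower}) with $\tau$ fixed, every limit of $\J$ is almost surely positive definite. The expansion of the
$MLE$ now follows from (\ref{eq:tail}), (4) and the likelihood equation.

For small $\epsilon$, $\eta N^\epsilon\to0$. Pass to the limit in (\ref{eq:stein}) with
$g=e^{\mathrm it^T\Delta}g_0(\J)$, where $g_0$ is smooth with compact support. The conditional characteristic
function $\Psi$ of the limit of $\Delta$, given $\J_\infty$, then satisfies $\nabla\Psi(t)=-\J_\infty t\,\Psi(t)$.
Hence $\Psi(t)=\exp(-t^T\J_\infty t/2)$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Anastasiou, A. and Reinert, G. (2017). Bounds for the normal approximation of the maximum likelihood
estimator. \emph{Bernoulli}, 23, 191--218.
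\item Delattre, M. (2021). A review on asymptotic inference in stochastic differential equations with mixed
effects. \emph{Jpn. J. Stat. Data Sci.}, 4. arXiv:2009.07516.
\item Delattre, M., Genon-Catalot, V. and Samson, A. (2013). Maximum likelihood estimation for stochastic
differential equations with random effects. \emph{Scand. J. Statist.}, 40, 322--343.
\item Delattre, M. and Masuda, H. (2025). Quasi-likelihood inference for SDE with mixed-effects observed at high
frequency. arXiv:2508.17910.
\item Della Maestra, L. and Hoffmann, M. (2023). The LAN property for McKean--Vlasov models in a mean-field regime.
\emph{Stochastic Process. Appl.}, 155, 109--146.
\item Dicker, L. H. and Erdogdu, M. A. (2017). Flexible results for quadratic forms with applications to variance
components estimation. \emph{Ann. Statist.}, 45, 386--414.
\item G\"otze, F. (1991). On the rate of convergence in the multivariate CLT. \emph{Ann. Probab.}, 19, 724--739.
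\item Hoadley, B. (1971). Asymptotic properties of maximum likelihood estimators for the independent not
identically distributed case. \emph{Ann. Math. Statist.}, 42, 1977--1991.
\item Ibragimov, I. A. and Has'minskii, R. Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.
\item Jeganathan, P. (1982). On the asymptotic theory of estimation when the limit of the log-likelihood ratios is
mixed normal. \emph{Sankhy\=a A}, 44, 173--212.
\item Jiang, J. (1996). REML estimation: asymptotic behavior and related topics. \emph{Ann. Statist.}, 24, 255--286.
\item Kasonga, R. A. (1990). Maximum likelihood theory for large interacting systems.
\emph{SIAM J. Appl. Math.}, 50, 865--875.
\item Kunita, H. (1990). \emph{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press.
\item Lieb, E. H. and Thirring, W. E. (1976). Inequalities for the moments of the eigenvalues of the Schr\"odinger
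Hamiltonian and their relation to Sobolev inequalities. In \emph{Studies in Mathematical Physics}, 269--303.
Princeton University Press.
\item Liptser, R. S. and Shiryaev, A. N. (2001). \emph{Statistics of Random Processes I, II}, 2nd ed. Springer.
\item Maitra, T. and Bhattacharya, S. (2016). On asymptotics related to classical inference in stochastic
differential equations with random effects. \emph{Statist. Probab. Lett.}, 110, 278--288. arXiv:1407.3968.
\item Miller, J. J. (1977). Asymptotic properties of maximum likelihood estimates in the mixed model of the analysis
of variance. \emph{Ann. Statist.}, 5, 746--762.
\item Nourdin, I. and Peccati, G. (2009). Stein's method on Wiener chaos.
\emph{Probab. Theory Related Fields}, 145, 75--118.
\item Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.
\item Ruse, M. G., Samson, A. and Ditlevsen, S. (2020). Inference for biomedical data by using diffusion models with
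covariates and mixed effects. \emph{J. R. Stat. Soc. C}, 69, 167--193.
\item Sweeting, T. J. (1980). Uniform asymptotic normality of the maximum likelihood estimator.
\emph{Ann. Statist.}, 8, 1375--1381.
\item Tang, W., Zhang, L. and Banerjee, S. (2021). On identifiability and consistency of the nugget in Gaussian
spatial process models. \emph{J. R. Stat. Soc. B}, 83, 1044--1070.
\end{list}}

\end{document}
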